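# Asymptotically sharp evaluation counts for linearly constrained minimization with noise that decays at the solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimization over a polyhedron from function values, near a point $x^*$ that satisfies the second-order sufficient conditions. The objective differs from a quadratic by $O(\|x-x^*\|^{2+\theta})$, with $\theta\in(0,1]$ known. Let $d\ge1$ be the dimension of the critical cone. As $\varepsilon\to0$, the best worst-case number of evaluations needed to locate $x^*$ within $\varepsilon$ is of order
$$\frac{d^2}{\ln(1+\theta d)}\,\ln\ln\frac1\varepsilon .$$
The coefficient of $\ln\ln(1/\varepsilon)$ is asymptotic to $d^2/(2\ln(\theta d))$ as $\theta d\to\infty$, and to $(d+1)/\theta$ as $\theta d\to0$. The upper bound is attained by a local implicit filtering algorithm that evaluates only feasible points and needs neither nondegeneracy nor strict complementarity. The lower bound holds for every method, including randomized ones. It persists when there is no noise, the Hessian is $\theta$-Hölder continuous and infeasible evaluations are allowed. For noise bounded by $\mu\|x-x^*\|^2$, with $\mu$ small and known, the best rate is linear, and the coefficient of $\ln(1/\varepsilon)$ is asymptotic to $(d+1)/\ln(1/\mu)$ as $\mu\to0$.

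**Keywords:** Derivative-free optimization; implicit filtering; noisy optimization; degenerate constraints; order of convergence; lower bounds.

**AMS Subject Classification:** 90C56; 90C30; 65K05; 68Q25

## 1 Introduction

Sampling methods are often applied to a smooth function observed through a perturbation that fades near the solution. Implicit filtering [10, 12] was designed for this situation. It computes difference gradients at decreasing scales and feeds them to a quasi-Newton iteration in the hope of fast final convergence. Since evaluations dominate the cost, the basic question is how much accuracy each evaluation can buy.

Diniz-Ehrhardt, Ferreira and Santos [5] brought this approach to linear constraints. Their algorithm PSIFA joins the pattern search of Lewis and Torczon [13] with BFGS steps and with extra sampling on the current face. Their analysis concerns stationarity of limit points, and assumes that the noise along the run is negligible relative to the step length. It gives no rate. It therefore does not say what the quasi-Newton steps can achieve, or what the noise and the degeneracy of the constraints cost. Without constraints, Choi and Kelley [4] proved superlinear convergence of BFGS implicit filtering for sufficiently fast decay of the noise and suitable scales.

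In this study we determine the attainable speed, with sharp leading constants in the two extreme regimes. The hypotheses, stated in Section 2, are second-order sufficiency at $x^*$ and a deviation from a quadratic of at most $\mu\|x-x^*\|^{2+\theta}$. Let $d\ge1$ be the dimension of the critical cone. For methods started near $x^*$ and given $\theta$ (and $\mu$, if $\theta=0$), the optimal worst-case number of evaluations behaves as follows. The limit $\varepsilon\to0$ is taken first.

| Regime | Evaluations to reach distance $\varepsilon$ |
|---|---|
| $0<\theta\le1$ | $\Theta\big(d^2/\ln(1+\theta d)\big)\ln\ln(1/\varepsilon)$, with absolute constants |
| $0<\theta\le1$, $\theta d\to\infty$ | $(1+o(1))\,\dfrac{d^2}{2\ln(\theta d)}\ln\ln(1/\varepsilon)$ |
| $\theta>0$, $\theta d\to0$ | $(1+o(1))\,\dfrac{d+1}{\theta}\ln\ln(1/\varepsilon)$ |
| $\theta=0$, $\mu\to0$ | $(1+o(1))\,\dfrac{d+1}{\ln(1/\mu)}\ln(1/\varepsilon)$ |

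The last row covers the synthetic noise used in the experiments of [5]. In the first three rows, the upper bounds allow noise and degeneracy and use feasible points only. The lower bounds allow exact values at arbitrary points. Thus noise of order $2+\theta$, feasibility and degeneracy add nothing, at this precision, to the cost of minimizing a function of $d$ variables with a $\theta$-Hölder Hessian.

The algorithm reuses one Hessian for several steps. This idea goes back to Shamanskii [15], its efficiency for systems of equations was studied by Brent [2], and it underlies recent lazy Hessian methods [6]. Our face test is in the spirit of [8].

The main contribution is the lower bound, which shows that no use of memory, secant updates or randomness improves the leading terms in the table. The classical theory of maximal order treats scalar equations [3] or a prescribed type of information [16]. The $\ln\ln(1/\varepsilon)$ bound of Arjevani, Shamir and Shiff [1] counts calls that return whole Hessians. Recent lower bounds for exact function values [7, 17] address the joint dependence on dimension and accuracy in convex classes. We know of no earlier determination of how the best order per evaluation depends on the dimension.

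The key step is Proposition 5.3. It bounds how accurately slightly fewer than $d^2/2$ adaptive linear measurements can locate the minimizer of a quadratic. It is related to Rabin's bound for solving linear systems exactly by scalar products [14]. Its proof uses a quantitative form of an argument of Flanders [9] on matrices of bounded rank.

Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 analyzes its convergence, Section 5 proves the lower bounds, and Section 6 closes the paper.

Norms are Euclidean unless indicated, and $\mathbb B$ is the closed unit ball. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Background

We consider
$$\min\ f(x)=f_s(x)+\Phi(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\mathbb R^n: a_i^\top x\le\beta_i,\ i\in\mathcal I\},\tag{1}$$
where $\mathcal I$ is finite. Equalities are written as pairs of inequalities, and no rank condition is imposed. The hypotheses involve a point $x^*\in\Omega$ and a quadratic
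$$q(x)=f(x^*)+g^\top(x-x^*)+\tfrac12(x-x^*)^\top H(x-x^*).$$

**H1.** We have $g^\top(x-x^*)\ge0$ on $\Omega$. For some $\nu>0$, we have $q(x)-q(x^*)\ge\nu\|x-x^*\|^2$ on the *critical face*
$$F=\{x\in\Omega: g^\top(x-x^*)=0\}.$$

**H2.** For some $\mu>0$ and $\theta\in(-1,1]$, we have $|f(x)-q(x)|\le\mu\|x-x^*\|^{2+\theta}$ for all $x\in\Omega$ near $x^*$.

Since $F-x^*$ generates the critical cone, H1 is the usual second-order sufficient condition. We put $d=\dim F$ and $M=d(d+1)/2$.

For $\theta>0$, H2 holds with the Taylor polynomial of $f_s$ whenever $\nabla^2f_s$ is $\theta$-Hölder and $\Phi(x)=O(\|x-x^*\|^{2+\theta})$. The noise may be discontinuous away from $x^*$ and may create infinitely many local minimizers.

A *method* knows $\Omega$ and receives starting data $(x^0,h_0)$ with $x^0\in\Omega$ and $\|x^0-x^*\|\le h_0$. After $k$ evaluations, it chooses an estimate $x^k$ and the next evaluation point. Both are measurable functions of the observed values and a random seed. Only evaluations are counted. We write
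$$e_k=\|x^k-x^*\|,\qquad \lambda_k=\frac1k\ln\ln(3+1/e_k).$$
A limit $\lambda>0$ of $\lambda_k$ corresponds to order $e^\lambda$ per evaluation, and to $(1+o(1))\lambda^{-1}\ln\ln(1/\varepsilon)$ evaluations for accuracy $\varepsilon$.

Call a pair of positive integers $(J,s)$ *admissible* if $(J,s)=(d+1,1)$, or if
$$s\ge2\quad\text{and}\quad (J-1)\Big(1+\frac d{s-1}\Big)<\frac{d(d-1)}2 .$$
For $d\ge1$ and $\theta\in(0,1]$, define
$$\lambda^-=\max_{m\in\mathbb N}\frac{\ln(1+\theta m)}{(d+1)(m+d/2)},\qquad \lambda^+=\min_{(J,s)\text{ admissible}}\frac{\ln(1+\theta s)}{J}.\tag{2}$$
We shall prove that $\lambda^-$ is attainable and that no method can guarantee more than $\lambda^+$. The next result compares them.

**Proposition 2.1.**

1. We have $\lambda^-\ge\ln(1+\theta d)/(3d^2)$ and $\lambda^+\le12\ln(1+\theta d)/d^2$.
2. As $\Lambda=\ln(\theta d)\to\infty$,
$$\lambda^-\ge\frac2{d^2}\big(\Lambda-\ln\Lambda-O(1)\big),\qquad \lambda^+\le\frac2{d^2}\big(\Lambda+\ln\Lambda+O(1)\big).$$
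3. We have $\lambda^+\le\theta/(d+1)$, and $\lambda^-\ge(1-o(1))\,\theta/(d+1)$ as $\theta d\to0$.

*Proof.* For item 1, take $m=d$. If $d\ge2$, take $s=d+1$ and $J=\lceil d(d-1)/4\rceil\ge d^2/8$. If $d=1$, take $(J,s)=(2,1)$.

For item 2, take $m=\lceil d/\Lambda\rceil$, $s=\lceil d\Lambda\rceil+1$ and $J=\lceil d(d-1)/(2+2/\Lambda)\rceil$. Both denominators in (2) are then $\frac{d^2}2(1+O(1/\Lambda))$.

For item 3, take $(J,s)=(d+1,1)$ and $m=\lceil\sqrt{d/\theta}\,\rceil$. Then $\theta m\to0$ and $d/m\to0$. □

## 3 The algorithm

### 3.1 Building the pattern

For each face $G$ of $\Omega$ that is used, including $\Omega$ itself, fix a point $x_G$ in its relative interior. Fix also a basis $W=[w_1\ w_2\ \cdots]$ of the space parallel to $G$, short enough that all $x_G+w_i$ and $x_G+w_i+w_j$ lie in $G$. The stencil at $x\in G$ with scale $r\in(0,1]$ is
$$y_0=x+r(x_G-x),\qquad y_i=y_0+rw_i,\qquad y_{ij}=y_0+r(w_i+w_j)\quad(i\le j).\tag{3}$$
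Each of these points is a convex combination of $x$ and a point of $G$. Hence it is feasible, however degenerate $x$ is, and no generators of a tangent cone are needed.

**Procedure for selecting the face**

*Input:* $x\in\Omega$ and $h\in(0,1/4]$. Put $\eta=1/\ln(1/h)$.

*Step 1.* Using (3) with $G=\Omega$ and $r=h$, find the vector $\tilde g$ parallel to $\Omega$ such that $\tilde g^\top w_i=(f(y_i)-f(y_0))/h$ for all $i$.

*Step 2.* Set $\tilde{\mathcal I}=\{i:\beta_i-a_i^\top x\le\eta\}$ and $T=\{v:a_i^\top v\le0,\ i\in\tilde{\mathcal I}\}$.

*Step 3.* For each $i\in\tilde{\mathcal I}$, solve the linear program
$$\pi_i=\max\{-a_i^\top v: v\in T,\ \|v\|_\infty\le1,\ \tilde g^\top v\le\eta^2\}.$$

*Output:* the face $G$ on which all constraints $i\in\tilde{\mathcal I}$ with $\pi_i\le\eta$ hold as equalities.

### 3.2 The Newton-type step

The *stencil Hessian* at $(x,r)$ is the symmetric matrix with entries
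$$B_{ij}=\big(f(y_{ij})-f(y_i)-f(y_j)+f(y_0)\big)/r^2 .$$
Given a symmetric matrix $B$, possibly computed earlier, the *step* from $(x,r)$ forms
$$\hat g_i=\frac{f(y_i)-f(y_0)}r-\frac r2B_{ii},\qquad \hat q(y_0+Wu)=\hat g^\top u+\tfrac12u^\top Bu.$$
It returns a global minimizer $x^+$ of $\hat q$ over $\{y\in G:\|y-x\|\le r\}$.

### 3.3 The algorithm

**Algorithm 1**

*Input.* Starting data $(x^0,h_0)$ with $h_0\le1/4$, the exponent $\theta$, and also $\mu$ if $\theta=0$.

*Initialization.* Select a face $G$ from $(x^0,h_0)$. Let $x$ be the projection of $x^0$ onto $G$, and set $r=h_0$. If $G$ is a vertex, stop. If $\theta>0$, let $m$ attain the maximum in (2) for the dimension of $G$. If $\theta=0$, let $m=\infty$.

*Repeat the following cycle.*

*Step 1.* Set $h=r$ and compute the stencil Hessian $B$ at $(x,h)$.

*Step 2.* Set $\kappa=\min\{\frac12,h^\theta\ln(1/h)\}$ if $\theta>0$, and $\kappa=\mu\ln(1/\mu)$ if $\theta=0$.

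*Step 3.* Do $m$ times: compute the step $x^+$ from $(x,r)$ with $B$, and replace $(x,r)$ by $(x^+,\kappa r)$.

**Remarks concerning Algorithm 1:**

1. *Cost.* The current $x$ is the estimate. The first step of a cycle reuses points of Step 1, so a cycle on $F$ costs $M+m(d+1)=(d+1)(m+d/2)$ evaluations.
2. *Scales.* The scales follow a prescribed schedule and use no estimate of the current error.
3. *Subproblems.* If $\theta>0$ and $H$ is positive definite on the space parallel to $F$, the subproblems are convex for small $h$. Under H1 alone they may be nonconvex.

## 4 Convergence analysis

We assume H1 and H2 throughout this section. The first result identifies the critical face.

**Lemma 4.1.** *If $h$ is small enough and $\|x-x^*\|\le2h$, the procedure selects $F$.*

*Proof.* For small $h$, $\tilde{\mathcal I}$ is the active set at $x^*$, so $T$ is the tangent cone there. The stencil lies within $O(h)$ of $x^*$. Hence H2 gives
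$$|(\tilde g-g)^\top v|=O(h+h^{1+\theta})\|v\|=o(\eta^2)\|v\|\qquad(v\in T).$$
The cone generated by $F-x^*$ is $\mathcal C=\{v\in T:g^\top v\le0\}$.

Suppose $i\in\tilde{\mathcal I}$ is not active on all of $F$. Some fixed $v\in\mathcal C$ with $\|v\|_\infty\le1$ then has $-a_i^\top v>0$. It is feasible in Step 3 for small $h$, so $\pi_i>\eta$.

Suppose instead that $i$ is active on all of $F$, so that $a_i$ vanishes on $\mathcal C$. Hoffman's bound [11] says that the distance to the solution set of a consistent linear system is at most a constant times the violation. Thus $\operatorname{dist}(v,\mathcal C)\le Cg^\top v$ on $T$, and $\pi_i=O(\eta^2)\le\eta$.

The constraints active on all of $F$ define $F$, which proves the claim. □

The next result shows that the age of the Hessian determines the contraction.

**Lemma 4.2.** *Let $\theta\ge0$, $G=F$, and let $h$ be small. Suppose $B$ was computed at scale $h$ at a point of $F$ within $h$ of $x^*$. If $x\in F$ and $\|x-x^*\|\le r\le h$, then*
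$$\|x^+-x^*\|\le C_*\mu h^\theta r,$$
*where $C_*$ depends only on $\Omega$, $F$, $x^*$, $\nu$ and the choices in Section 3.1.*

*Proof.* For the quadratic $q$, the second differences equal $W^\top HW$ exactly. A stencil of scale $r$ lies within $Cr$ of $x^*$, and likewise for scale $h$. Hence H2 gives
$$\|B-W^\top HW\|\le C\mu h^\theta,\qquad \|\hat g-W^\top\nabla q(y_0)\|\le C\mu(r^{1+\theta}+rh^\theta).$$
It follows that $q-\hat q$ is $C\mu h^\theta r$-Lipschitz on the feasible set of the subproblem. That set contains $x^*$, so $\hat q(x^+)\le\hat q(x^*)$. By H1,
$$\nu\|x^+-x^*\|^2\le q(x^+)-q(x^*)\le(q-\hat q)(x^+)-(q-\hat q)(x^*)\le C\mu h^\theta r\|x^+-x^*\|.\qquad□$$

**Theorem 4.3.** *There is $\bar h>0$ such that, if $\|x^0-x^*\|\le h_0\le\bar h$, then Algorithm 1 has the following properties.*

1. *If $d=0$, it stops at $x^*$ after at most $n+1$ evaluations.*
2. *If $d\ge1$ and $\theta>0$, then $\liminf_k\lambda_k\ge\lambda^-$.*
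3. *If $d\ge1$, $\theta=0$ and $\ln(1/\mu)\ge\max\{C_*,2\}$, then*
$$\liminf_k\frac1k\ln\frac1{e_k}\ge\frac{\ln(1/\mu)-\ln\ln(1/\mu)}{d+1}.$$

*Proof.* Lemma 4.1 gives $G=F$, which proves item 1. Projection onto $F$ does not increase the distance to $x^*$. In items 2 and 3 we have $C_*\mu h^\theta\le\kappa\le1/2$ for $h\le\bar h$, if $\bar h$ is small. By Lemma 4.2, the inequality $\|x-x^*\|\le r$ is preserved at every step.

In item 3, each group of $d+1$ evaluations multiplies $r$ by $\kappa$, which gives the claim.

In item 2, let $D_j=\ln(1/h)$ in cycle $j$. Then $D_j\to\infty$, and eventually
$$D_{j+1}=(1+\theta m)D_j-m\ln D_j.$$
Hence $j^{-1}\ln D_j\to\ln(1+\theta m)$. Dividing by the cost of a cycle gives $\lambda^-$. □

The need for accurate starting data can be removed when a convergent method, such as a pattern search, runs in the background.

**Proposition 4.4.** *Let $d\ge1$ and $\theta>0$. Suppose that, for every $\delta>0$,*
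$$\inf\{f(x):x\in\Omega,\ \|x-x^*\|\ge\delta\}>f(x^*).$$
*Suppose also that a background method evaluates only feasible points, and that its iterates are evaluated and converge to $x^*$. Then it can be combined with Algorithm 1 so that $\liminf_k\lambda_k\ge\lambda^-$, without knowledge of $\bar h$.*

*Proof.* Make successive runs of Algorithm 1, each from a new iterate of the background method. Take the values of $h_0$ from a sequence in which each of $1/4,1/8,\dots$ occurs infinitely often. Abort a run at once if its face is empty or a vertex.

After cycles $1,4,9,\dots$ of a run, perform a check. Evaluate $f(x)$, let the background method make one evaluation, and repeat the face selection at $(x,r)$. Abort if the face changes, or if the background method has seen a value below $f(x)-r$.

A run with $\|x^0-x^*\|\le h_0$ and $h_0$ small enough is never aborted. Indeed, Lemma 4.1 always returns $F$, and $f(x)\le f(x^*)+Cr^2\le f(x^*)+r$. If there were infinitely many runs, one would be of this kind. Hence there is a last run.

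In the last run, steps have length at most $r$ and $\kappa\le1/2$. Thus $x$ converges to some $\bar x$, with $\|x-\bar x\|\le2r$. The background values have infimum $f(x^*)$, so $f(x)\to f(x^*)$ along the checks. Therefore $\bar x=x^*$, and Lemma 4.1 shows that the face in use is $F$. The checks take a vanishing fraction of the evaluations, so the count in Theorem 4.3 applies. □

## 5 Lower bounds

We first show that a small perturbation of a quadratic hides its minimizer for many evaluations. We then nest such perturbations at decreasing scales.

### 5.1 Locating the minimizer of a quadratic

The following lemma is the combinatorial core. The sets $G_k$ will describe the uncertainty about the minimizer after $k$ measurements. The space $\mathcal S$ will consist of Hessian perturbations that remain undetected.

**Lemma 5.1.** *Let $K\ge0$ and $\ell,N\ge1$ be integers with $K(1+d/\ell)<d(d-1)/2$. There is $c_0>0$ with the following property.*

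*Let $\Gamma\ge1/c_0$ and let $\psi:\mathbb R^N\to\mathbb R^d$ be linear. Let $\mathbb R^N=L_0\supseteq\dots\supseteq L_K$ be subspaces, each of codimension at most one in its predecessor. Put $G_k=\psi(L_k\cap\mathbb B)$. Suppose that $G_0\supseteq\frac12\mathbb B$, and that a space $\mathcal S$ of symmetric $d\times d$ matrices, with $\dim\mathcal S\ge M-K$, satisfies*
$$AG_k\subseteq\Gamma G_k+\Gamma^{-\ell}\mathbb B\qquad(0\le k\le K,\ A\in\mathcal S,\ \|A\|_F\le1).\tag{4}$$
*Then $G_K\not\subseteq c_0\Gamma^{-\ell}\mathbb B$.*

*Proof.* Otherwise there are counterexamples, indexed by $t\in\mathbb N$, with $\Gamma_t\to\infty$ and $\Gamma_t^\ell G_{K,t}\subseteq t^{-1}\mathbb B$. Take all limits along a fixed nonprincipal ultrafilter, so that every bounded sequence converges.

For $0\le k\le K$ and $0\le a\le\ell$, let $S(k,a)$ be the set of limits of bounded sequences $\Gamma_t^a\psi_t(u_t)$, where $u_t\in L_{k,t}$ is bounded. These sets are subspaces of $\mathbb R^d$. They increase with $a$ and decrease with $k$. Moreover, $S(0,a)=\mathbb R^d$ and $S(K,a)=\{0\}$.

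We claim that $S(k+1,a)$ has codimension at most one in $S(k,a)$. Let two independent vectors of $S(k,a)$ come from sequences $u_t$ and $u_t'$. Some combination of $u_t$ and $u_t'$, with a unit coefficient vector, lies in $L_{k+1,t}$. In the limit, a nontrivial combination of the two vectors lies in $S(k+1,a)$. This proves the claim.

The limits of $M-K$ orthonormal elements of $\mathcal S_t$ span a space $\mathcal S_\infty$ of dimension $M-K$. Multiplying (4) by $\Gamma_t^a$ and passing to the limit gives
$$A\,S(k,a)\subseteq S(k,a+1)\qquad(A\in\mathcal S_\infty,\ a<\ell).\tag{5}$$

For $1\le j\le d$, let $k_a(j)$ be the least $k$ with $\dim S(k,a)=j$. It exists by the claim, belongs to $[0,K]$, and is nondecreasing in $a$. Summing its increments over $a$ and $j$ gives at most $dK$. Hence some $a<\ell$ satisfies
$$\sum_{j=1}^d\Delta_j\le\frac{dK}\ell,\qquad \Delta_j=k_{a+1}(j)-k_a(j).$$

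Fix this $a$, and put $V_j=S(k_a(j),a)$ and $V_j'=S(k_a(j),a+1)$. The spaces $V_j$ form a complete flag, with $V_0=\{0\}$. We have $V_j\subseteq V_j'$, and the claim gives $\dim V_j'\le j+\Delta_j$.

Choose an orthonormal basis $v_1,\dots,v_d$ adapted to the flag. A symmetric matrix $A$ is determined by its lower triangle in this basis, that is, by the projections of $Av_j$ onto $V_{j-1}^\perp$. For $A\in\mathcal S_\infty$, (5) places the $j$-th projection in $V_j'\cap V_{j-1}^\perp$. That space has dimension at most $1+\Delta_j$. Therefore
$$M-K\le d+dK/\ell.$$
Since $M-d=d(d-1)/2$, this contradicts the hypothesis. □

To verify (4), we use the fact that a random point is unlikely to be near a zero or a pole of a given rational function.

Let $\xi$ be standard Gaussian in $\mathbb R^N$, and observe adaptively chosen linear functionals of $\xi$. Let $\mathcal F_k$ be the history after $k$ observations, and let $L_k$ be the common kernel of the first $k$ functionals. Conditionally on $\mathcal F_k$, the projection of $\xi$ onto $L_k$ is standard Gaussian in $L_k$. This follows by induction from the independence of orthogonal Gaussian components.

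**Lemma 5.2.** *Let the unit vector $u\in L_k$ and the rational function $R$ on $\mathbb R^N$ be determined by $\mathcal F_k$. Suppose $R$ is almost surely defined at $\xi$, and that the degrees of its numerator and denominator sum to at most $D$. Then, for every $\gamma>0$,*
$$\mathbb P\big(|\partial_uR(\xi)|>\gamma|R(\xi)|\big)\le D^2/\gamma .$$

*Proof.* Condition on $\mathcal F_k$ and on the component of $\xi$ orthogonal to $u$. Then $R$ is a rational function of one standard Gaussian variable $t$. If it vanishes identically, the event is empty.

Otherwise $|R'/R|\le\sum_i|t-\zeta_i|^{-1}$, where the sum is over at most $D$ complex zeros and poles. The event forces $t$ to be within $D/\gamma$ of the real part of one of them. This set has length at most $2D^2/\gamma$, and the Gaussian density is below $1/2$. □

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals one on $\frac12\mathbb B$ and vanishes outside $\mathbb B$. For an admissible pair $(J,s)$, define
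$$P_\xi(y)=\begin{cases}b_0+b^\top y,&\xi=(b_0,b),&\text{if }s=1,\\[2pt] b^\top y+\frac12y^\top Ey,&\xi=(b,E),&\text{if }s\ge2.\end{cases}$$
Here $E$ is symmetric and carries the Frobenius norm.

**Proposition 5.3.** *Let $\frac12I\preceq H_0\preceq2I$, with $H_0=I$ if $s=1$. Let $\tau>0$ be small, put $\gamma=\ln(1/\tau)$, and let $\xi$ be uniform in the unit ball. Denote by $y(\xi)$ the minimizer of $\frac12y^\top H_0y+\tau P_\xi(y)$.*

*A deterministic procedure observes $\chi P_\xi$ at $J-1$ adaptively chosen points and then names $2J$ points. With probability at least $1-C/\gamma$, every named point is at distance at least $(\tau/\gamma^2)^s$ from $y(\xi)$. The constant $C$ and the threshold for $\tau$ depend only on $d,J,s$.*

*Proof.* Each observation is a linear functional of $\xi$. The uniform density is at most a constant times the Gaussian density. Thus we may bound exceptional events under the Gaussian law, and then argue deterministically for $\|\xi\|\le1$. Put $K=J-1$.

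*The case $s=1$.* Here $K=d$ and $y(\xi)=-\tau b$. We show that $L_d$ contains a unit vector $(b_0',b')$ with $\|b'\|\ge1/\sqrt2$. This is clear if $\chi$ vanishes at all observation points. Otherwise $b_0'+b'^\top y=0$ on $L_d$ for some $y\in\mathbb B$. Then $|b_0'|\le\|b'\|$, and any unit vector of $L_d\ne\{0\}$ will do.

Given the history, some one-dimensional projection of $b$ is therefore Gaussian with variance at least $1/2$. Each named point is within $\tau/\gamma^2$ of $y(\xi)$ with probability $O(\gamma^{-2})$.

*The case $s\ge2$.* Put $\ell=s-1$, $N=d+M$ and $\hat H=H_0+\tau E$. Then $y(\xi)=-\tau\hat H^{-1}b$ is rational in $\xi$, and
$$\partial_uy=-\tau\hat H^{-1}\varphi(u),\qquad\text{where}\quad\varphi(b',E')=b'+E'y(\xi).\tag{6}$$
Let $\Gamma=C_1\gamma/\tau$, with the constant $C_1$ chosen below. Let $U_k$ be an orthonormal basis matrix of $L_k$, determined by $\mathcal F_k$, and set
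$$\Psi_k=\big[\ \varphi\,U_k\quad\Gamma^{-\ell-1}I_d\ \big].$$

With $U_k$ held fixed, the $d\times d$ minors of $\Psi_k$ are rational functions of $\xi$ of bounded degree. Apply Lemma 5.2 to all these minors, for every $k\le K$ and every column $u$ of $U_k$. Apply it also to the coordinates of $y(\xi)-w$, for every named point $w$ and every column $u$ of $U_K$. Outside an event of probability $C/\gamma$, all these functions satisfy
$$|\partial_uR|\le\gamma|R|.\tag{7}$$
From now on assume (7) and $\|\xi\|\le1$. For small $\tau$, we have $\frac14I\preceq\hat H\preceq4I$ and $\|y(\xi)\|\le1$.

Fix $k$. Let $Y$ be a square submatrix of $\Psi_k$ whose determinant has the largest absolute value at $\xi$. It is invertible, because of the last $d$ columns of $\Psi_k$. Keeping its column indices fixed, write $\Psi_k=YZ$ near $\xi$.

By Cramer's rule, each entry of $Z$ is zero or, up to sign, a minor divided by $\det Y$. By maximality and (7), the entries of $\partial_uZ$ are at most $2\gamma$ in absolute value. If $\Psi_kv=0$ at $\xi$, then $Zv=0$, and hence
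$$(\partial_u\Psi_k)v=Y(\partial_uZ)v\in C\gamma\|v\|\,\Psi_k\mathbb B.\tag{8}$$

Now take $e=(b',E')\in L_K\cap\ker\varphi$. Since $e\in L_k$, the vector $v=(U_k^\top e,0)$ satisfies $\Psi_kv=0$. By (6),
$$(\partial_u\Psi_k)v=E'\partial_uy=-\tau E'\hat H^{-1}\varphi(u).$$
Combining this with (8) and using linearity in $u$, we obtain
$$E'\hat H^{-1}\varphi(L_k\cap\mathbb B)\subseteq\frac{C\gamma}\tau\|e\|\,\big(\varphi(L_k\cap\mathbb B)+\Gamma^{-\ell-1}\mathbb B\big),\tag{9}$$
where $C$ does not depend on $C_1$.

Define
$$\psi=\hat H^{-1/2}\varphi,\qquad\mathcal S=\{\hat H^{-1/2}E'\hat H^{-1/2}:(b',E')\in L_K\cap\ker\varphi\}.$$
On $\ker\varphi$ we have $b'=-E'y(\xi)$. Thus the corresponding matrix $A\in\mathcal S$ determines $e$, and $\|e\|\le C\|A\|_F$. It follows that $\dim\mathcal S\ge N-K-d=M-K$. Also $\psi(\mathbb B)\supseteq\hat H^{-1/2}\mathbb B\supseteq\frac12\mathbb B$. For $C_1$ large enough, (9) gives (4).

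By admissibility, Lemma 5.1 applies. Together with (6), it yields a column $u$ of $U_K$ and a coordinate $i$ such that $|\partial_uy_i|\ge c\tau\Gamma^{-\ell}$. By (7), every named point $w$ satisfies
$$|y_i(\xi)-w_i|\ge c\tau\Gamma^{-\ell}/\gamma\ge(\tau/\gamma^2)^{\ell+1}$$
when $\tau$ is small. □

### 5.2 The main lower bound

**Theorem 5.4.** *Let $F$ be a face of $\Omega$ of dimension $d\ge1$. Consider any method, possibly randomized, that knows $F$, $\theta$ and $\mu$ and may evaluate $f$ anywhere in $\mathbb R^n$.*

1. *Let $\theta\in(0,1]$. There is a function $f$ satisfying H1 and H2, with critical face $F$ and $\mu$ depending only on $d$, such that $\frac12I\preceq\nabla^2f\preceq2I$ and $\nabla^2f$ is $\theta$-Hölder. There are valid starting data with arbitrarily small $h_0$ from which, almost surely,*
$$\limsup_k\lambda_k\le\lambda^+ .$$
2. *Let $\theta=0$, and let $\mu$ be small enough in terms of $d$. There is a function $f$ satisfying H1 and H2, with critical face $F$ and $H=I$. There are valid starting data with arbitrarily small $h_0$ from which, almost surely,*
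$$\limsup_k\frac1k\ln\frac1{e_k}\le\frac{\ln(1/\mu)+C\ln\ln(1/\mu)}{d+1},$$
*where $C$ depends only on $d$.*

*Proof.* We first treat $\Omega=F=\mathbb R^d$. In item 1, let $(J,s)$ attain $\lambda^+$. In item 2, let $(J,s)=(d+1,1)$.

*Construction.* Choose $\rho_0$ small and define
$$\gamma_j=\ln(1/\tau_j),\qquad\rho_{j+1}=\rho_j(\tau_j/\gamma_j^2)^s.$$
Here $\tau_j=\rho_j^\theta$ in item 1, and $\tau_j=\tau=\mu/C_2$ in item 2, for a large constant $C_2=C_2(d)$.

Let $\xi_0,\xi_1,\dots$ be independent and uniform in the unit ball. Starting with $f_0(x)=\frac12\|x\|^2$ and $z_0=0$, set
$$f_{j+1}(x)=f_j(x)+\tau_j\rho_j^2\,(\chi P_{\xi_j})\Big(\frac{x-z_j}{\rho_j}\Big),\qquad z_{j+1}=z_j+\rho_j\,y(\xi_j).$$
In the definition of $y(\xi_j)$ we use $\tau_j$ and the matrix $\nabla^2f_j(z_j)$. Let $\mathcal B_j$ be the open ball with center $z_j$ and radius $\rho_j$.

By induction, $f_j$ is a quadratic on $\mathcal B_j$, with minimizer $z_j$ and Hessian between $\frac12I$ and $2I$. Indeed, the Hessian remains $I$ if $s=1$, and otherwise changes in total by at most $\sum_j\tau_j$, which is small. Since $\|y(\xi_j)\|\le4\tau_j$, the ball $\mathcal B_{j+1}$ lies in $z_j+\frac12\rho_j\mathbb B$, where the cutoff equals one.

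The functions $f_j$ converge in $C^1$ to a function $f$. The points $z_j$ converge to a point $x^*$ with $\nabla f(x^*)=0$. Moreover,
$$\|z_j-x^*\|\le\rho_j/2,\qquad f=f_j\ \text{ outside }\mathcal B_j.\tag{10}$$

*Regularity.* The term $f_{j+1}-f_j$ has second derivatives bounded by $C\tau_j$ and third derivatives bounded by $C\tau_j/\rho_j$. Its third derivatives vanish outside the annulus $\rho_j/2\le\|x-z_j\|\le\rho_j$. These annuli have disjoint interiors.

In item 1, we may take $\rho_0$ so small that $\tau_{j+1}\le\tau_j/2$. Then $f\in C^2$ and $\|\nabla^2f-I\|\le C\tau_0\le1/2$. Consider two points at distance $\delta$. By disjointness, the terms with $\rho_j>\delta$ together change the Hessian by at most $C\delta^{\theta-1}\delta$. The other terms change it by at most $C\sum_{\rho_j\le\delta}\rho_j^\theta\le C\delta^\theta$. Hence $\nabla^2f$ is $\theta$-Hölder, and H1 and H2 hold.

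In item 2, the second derivatives of the terms also vanish outside the annuli. Thus $x\mapsto\nabla f(x)-x$ is $C\tau$-Lipschitz. For $C_2$ large, this gives
$$\big|f(x)-f(x^*)-\tfrac12\|x-x^*\|^2\big|\le\mu\|x-x^*\|^2 .$$

*Time spent at each scale.* Fix the seed and start the method from $(z_{j_0},\rho_{j_0})$. For $j\ge j_0$, let $T_j$ be the least $k$ such that $x^k$ or the $(k+1)$-st evaluation point lies in $\mathcal B_j$. If some $T_j$ is infinite, (10) bounds $e_k$ away from zero and there is nothing to prove.

By (10), the first $T_j$ answers are those of $f_j$. Hence $T_j$ and the history up to that time depend only on $\xi_0,\dots,\xi_{j-1}$. Condition on these variables, and continue the run for $J-1$ evaluations using $f_{j+1}$. After known terms are removed, each answer is a value of $\chi P_{\xi_j}$.

Apply Proposition 5.3 to the $2J$ estimates and evaluation points chosen after $T_j,\dots,T_j+J-1$ evaluations. With conditional probability at least $1-C/\gamma_j$, all of them lie outside $\mathcal B_{j+1}$. In that event the continued run agrees with the run on $f$, and
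$$T_{j+1}\ge T_j+J.\tag{11}$$
Note also that $e_k\ge\rho_j/2$ whenever $k<T_j$, by (10).

In item 1,
$$\gamma_{j+1}=(1+\theta s)\gamma_j+2\theta s\ln\gamma_j .$$
Thus $\sum_j1/\gamma_j<\infty$. By the Borel–Cantelli lemma, (11) almost surely holds for all large $j$, so $T_j\ge Jj-O(1)$. Also $j^{-1}\ln\ln(1/\rho_j)\to\ln(1+\theta s)$. Therefore $\limsup_k\lambda_k\le\ln(1+\theta s)/J=\lambda^+$.

In item 2, $\gamma_j=\gamma$ is constant. The strong law for bounded martingale differences, applied to the indicators of (11), gives
$$\liminf_jT_j/j\ge(1-C/\gamma)(d+1)$$
almost surely. Since $\ln(1/\rho_j)=j(\gamma+2\ln\gamma)+O(1)$ and $\gamma=\ln(1/\mu)+O(1)$, the asserted bound follows.

There are countably many choices of $j_0$. By Fubini's theorem, one realization of $f$ works for all of them and for almost every seed.

*General faces.* Take $z$ in the relative interior of $F$, and an orthonormal basis matrix $Q$ of the space parallel to $F$. Take $g$ such that $F$ is the set of minimizers of $g^\top x$ over $\Omega$. With $f^{(d)}$ the function constructed above, put
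$$f(x)=g^\top(x-z)+\tfrac12\|(I-QQ^\top)(x-z)\|^2+f^{(d)}\big(Q^\top(x-z)\big).$$
For small $\rho_0$, the starting points $z+Qz_j$ and the minimizer of $f$ over $\Omega$ lie in the relative interior of $F$. The gradient at the minimizer is $g$, so the critical face is $F$.

An evaluation of $f$ is one evaluation of $f^{(d)}$ plus known terms. Projecting an estimate onto the affine hull of $F$ does not increase its error. The result for $\mathbb R^d$ therefore applies. □

Theorems 4.3 and 5.4, together with Proposition 2.1, establish all four rows of the table in Section 1.

## 6 Final remarks

Under H1 and H2 with $0<\theta\le1$, the best order of convergence per evaluation lies between $e^{\lambda^-}$ and $e^{\lambda^+}$. For fixed $\theta$ and large $d$, it equals
$$1+(2+o(1))\frac{\ln d}{d^2}.$$
No quasi-Newton update can improve on this in the worst case. The bounds depend on the critical face rather than on $n$, which supports the attention given to the current face in [5]. For general noise of the quadratic size tested there, superlinear convergence cannot be guaranteed when $d\ge1$.

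Decay of order at least two is needed when $d\ge1$. Let $v$ be a unit vector, let $a>0$ be small, and consider
$$f(x)=\tfrac12\min\{\|x-av\|^2,\|x+av\|^2\}.$$
For $-1<\theta<0$, this function satisfies H2 both at $av$ and at $-av$, with $\mu=2a^{-\theta}$. Its values therefore do not determine $x^*$. When $d=0$, any decay of order greater than one suffices, by Theorem 4.3.

The results are asymptotic in the accuracy. The size of the region of fast convergence depends on the dimension and on the geometry of $\Omega$. Arithmetic costs are not counted, and no numerical performance is claimed. The exact optimal order for fixed $d$ and $\theta$ remains open, as does the second term in item 2 of Proposition 2.1.
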